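\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathcal I}
\newcommand{\RK}{\mathcal R_K}
\newcommand{\M}{\mathbb M}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}

\begin{document}

\title{A short derivation of the convex envelope\\ for fixed rank approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given of the formula of Andersson, Carlsson and Olsson for the convex envelope of a least squares misfit under a rank constraint. After a change of the data matrix, one inequality is obtained by counting vectors in a kernel, and the other by evaluating an affine minorant at a single matrix. No use is made of von Neumann's inequality, the Eckart--Young--Schmidt theorem, majorization or a sampling scheme. A short proof of the description of the global minimizers is also obtained.
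\end{abstract}

\section{Introduction}
Let $\M_{m,n}$ be the space of complex $m\times n$ matrices, let $\|\cdot\|$ be the Frobenius norm, and fix an integer $1\le K\le N=\min(m,n)$. To approximate $F\in\M_{m,n}$ by a matrix of rank at most $K$ is to minimize
\begin{equation}\label{functional}
\I(A)=\RK(A)+\|A-F\|^2,\qquad
\RK(A)=\begin{cases}0,&\rank A\le K,\\ \infty,&\rank A>K.\end{cases}
\end{equation}
By the Eckart--Young--Schmidt theorem \cite{EY}, a truncated singular value decomposition solves this problem. Truncation does not respect further convex constraints on $A$, and in their presence Larsson and Olsson \cite{LO} proposed to minimize the convex envelope $\I^{**}$ instead. Andersson, Carlsson and Olsson \cite[Theorem 1]{ACO} proved that
\begin{equation}\label{formula}
\I^{**}(A)=\frac1{k_*}\Bigl(\sum_{j>K-k_*}\alpha_j\Bigr)^2-\sum_{j>K-k_*}\alpha_j^2+\|A-F\|^2,
\end{equation}
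where $\alpha_1\ge\dots\ge\alpha_N$ are the singular values of $A$ and $k_*$ is the index described in Lemma~\ref{index} below.

Their proof computes two Fenchel conjugates by means of von Neumann's trace inequality, and then solves a concave maximization problem over decreasing sequences. One can also express $\I^{**}$ through the dual of the norm $(\alpha_1^2+\dots+\alpha_K^2)^{1/2}$, as in \cite{GRG}. Duals of such norms were characterized in \cite{MF}. For vectors this dual is the $K$-support norm, which is computed by a similar maximization in \cite{AFS} and by majorization in \cite{KTR}. The passage to matrices again rests on von Neumann's results \cite{MPS}.

The shortest earlier argument that we know of comes from the equivalent problem of finding a random matrix of rank at most $K$ with mean $A$ and least variance. This was solved by Benzing et al.\ \cite{BGMMS}, and their solution was simplified by Barnes, Cameron and Howard \cite{BCH}. The proof in \cite{BCH} has two parts. A sampling scheme is constructed and shown to have mean $A$, and a matching lower bound is obtained by applying the Eckart--Young--Schmidt theorem to an auxiliary matrix. Another proof, which combines sampling with weak majorization, is given in \cite{BMOS}.

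In this note we show that both the sampling scheme and the Eckart--Young--Schmidt theorem can be dispensed with. We keep the auxiliary matrix of \cite{BGMMS,BCH}, which is also the dual optimizer in \cite{ACO,AFS}, and simply take it as the data $F$. This is allowed since $\I^{**}(A)-\|A-F\|^2$ does not depend on $F$, a fact emphasized in \cite{C} and used in probabilistic form in \cite{BCH}. The lower bound then involves only the \emph{smallest} singular value of $F$, and follows from the rank--nullity theorem. For the upper bound there is no need to represent $A$ as an average: it suffices to test each affine minorant on \emph{one} of the matrices sampled in \cite{BCH}. The complete proof of \eqref{formula} is in Section~\ref{envelope}. In Section~\ref{minimizers}, which is not needed for that proof, we deduce the second main result of \cite{ACO}, the description of the global minimizers.

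\section{Affine minorants and the convex envelope}\label{envelope}
We regard $\M_{m,n}$ as a real vector space. The Fenchel biconjugate of $\I$ is
\[
\I^{**}(A)=\sup\{\ell(A):\ \ell\text{ affine},\ \ell\le\I\}.
\]
It is also the largest convex minorant of $\I$. Indeed, that minorant is finite, because $\I\ge0$ and every matrix is an average of matrices of rank at most one, and so it has a supporting affine function at every point.

Taking adjoints if necessary, we assume throughout that $n=N\le m$. A singular value decomposition is written $A=\sum_{j=1}^N\alpha_ju_jv_j^*$, so that the $v_j$ form an orthonormal basis of $\mathbb C^N$.

We need two facts about real numbers. The first says that $k_*$ is well defined.

\begin{lemma}\label{index}
Let $\alpha_1\ge\dots\ge\alpha_N\ge0$, and set $\alpha_0=\infty$ and $\omega_k=\frac1k\sum_{j>K-k}\alpha_j$. Exactly one $k\in\{1,\dots,K\}$, denoted by $k_*$, satisfies
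\begin{equation}\label{kstar}
\alpha_{K-k+1}\le\omega_k<\alpha_{K-k}.
\end{equation}
\end{lemma}

\begin{proof}
Put $d_k=\sum_{j>K-k}\alpha_j-k\alpha_{K-k}$ for $0\le k\le K$. For $k\ge1$ we have
\[
d_{k-1}=k(\omega_k-\alpha_{K-k+1})\ge k(\omega_k-\alpha_{K-k})=d_k,
\]
so \eqref{kstar} means that $d_{k-1}\ge0>d_k$. The sequence is non-increasing from $d_0\ge0$ to $d_K=-\infty$, and hence this happens exactly once.
\end{proof}

The second is the familiar bathtub principle, cf.\ \cite[Theorem 1.14]{LL}.

\begin{lemma}\label{bathtub}
Let $T$ be a finite set and let $1\le k\le|T|$ be an integer. Suppose that the numbers $\alpha_j\in[0,\omega]$, $j\in T$, have sum $k\omega$. If $(c_j)_{j\in T}$ are real numbers and $S\subset T$ indexes $k$ largest of them, then
\[
\sum_{j\in T}c_j\alpha_j\le\sum_{j\in S}c_j\omega .
\]
\end{lemma}

\begin{proof}
Adding a constant to all $c_j$ changes both sides equally. We may thus assume that $c_j\ge0$ on $S$ and $c_j\le0$ off $S$, and then the inequality holds term by term.
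\end{proof}

\begin{theorem}\label{main}
For all $A,F\in\M_{m,n}$, the convex envelope of \eqref{functional} is given by \eqref{formula}, where $k_*$ is the index that Lemma~\ref{index} assigns to the singular values of $A$.
\end{theorem}

\begin{proof}
Fix $A$, with singular value decomposition $A=\sum_j\alpha_jE_j$, where $E_j=u_jv_j^*$. Put $k=k_*$, $\omega=\omega_k$ and $T=\{K-k+1,\dots,N\}$. By \eqref{kstar}, the $\alpha_j$ with $j\in T$ lie in $[0,\omega]$ and have sum $k\omega$, while the other $\alpha_j$ exceed $\omega$.

A change of $F$ adds an affine function to $\I$, and hence adds this same function to both sides of \eqref{formula}. It therefore suffices to verify \eqref{formula} at $A$ for one $F$ of our choice. We take
\[
F=\sum_{j\notin T}\alpha_jE_j+\omega\sum_{j\in T}E_j .
\]
The right hand side of \eqref{formula} is then
\[
k\omega^2+\sum_{j\in T}\bigl((\omega-\alpha_j)^2-\alpha_j^2\bigr)=(k+|T|-2k)\omega^2=(N-K)\omega^2 .
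\]

If $\rank X\le K$, the kernel of $X$ contains orthonormal vectors $e_1,\dots,e_{N-K}$. All singular values of $F$ are at least $\omega$, so
\[
\|X-F\|^2\ge\sum_i\|(X-F)e_i\|^2=\sum_i\|Fe_i\|^2\ge(N-K)\omega^2 .
\]
Thus the constant $(N-K)\omega^2$ is an affine minorant of $\I$, and $\I^{**}(A)\ge(N-K)\omega^2$.

Conversely, let $\ell\le\I$ be affine. Lemma~\ref{bathtub} with $c_j=\ell(E_j)-\ell(0)$ gives a set $S\subset T$ with $k$ elements such that
\begin{equation}\label{test}
\ell(A)\le\ell(X_S),\qquad\text{where}\quad X_S=\sum_{j\notin T}\alpha_jE_j+\omega\sum_{j\in S}E_j .
\end{equation}
Since $\rank X_S\le K$, we have $\ell(X_S)\le\|X_S-F\|^2=(N-K)\omega^2$. Hence $\I^{**}(A)\le(N-K)\omega^2$.
\end{proof}

Note that repeated singular values and the cases $\omega=0$ and $K=N$ need no separate treatment, and that the proof applies unchanged to real matrices.

\section{Global minimizers}\label{minimizers}
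We now let $F$ be arbitrary again and recover \cite[Theorem 2]{ACO}. The argument goes through the fact, also found in \cite{GRG}, that minimizers of $\I^{**}$ are averages of minimizers of $\I$.

Given $A$, note that \eqref{test} holds, with a suitable $S$, for every affine $\ell$, whether or not it is a minorant. So no hyperplane strictly separates $A$ from the finitely many matrices $X_S$, and $A$ is a convex combination $\sum_S\lambda_SX_S$. Moreover
\begin{equation}\label{average}
\I^{**}(A)=\sum_S\lambda_S\,\I(X_S).
\end{equation}
Indeed, both sides equal $(N-K)\omega^2$ for the $F$ chosen in the proof above, and the identity is preserved when an affine function is added to $\I$.

\begin{theorem}\label{global}
Let $\phi_1\ge\dots\ge\phi_N$ be the singular values of $F$, and let $J$ and $L$ be the first and last indices $j$ with $\phi_j=\phi_K$. Both $\I$ and $\I^{**}$ have minimum $\mu=\sum_{j>K}\phi_j^2$. The minimizers of $\I^{**}$ are exactly the matrices $A=\sum_jt_j\phi_ju_jv_j^*$, where $F=\sum_j\phi_ju_jv_j^*$ is any singular value decomposition and
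\begin{equation}\label{weights}
1\ge t_1\ge\dots\ge t_N\ge0,\qquad\sum_jt_j=K,\qquad t_j=1\ \ (j<J),\qquad t_j=0\ \ (j>L).
\end{equation}
\end{theorem}

\begin{proof}
Fix a singular value decomposition of $F$. If $\rank X\le K$, then $X=XP$ for some orthogonal projection $P$ of rank $K$. The numbers $p_j=\|Pv_j\|^2$ lie in $[0,1]$ and have sum $K$, so Pythagoras' theorem gives
\begin{align*}
\I(X)&=\|X-FP\|^2+\sum_j\phi_j^2(1-p_j)\\
&=\mu+\|X-FP\|^2+\sum_{j<J}(\phi_j^2-\phi_K^2)(1-p_j)+\sum_{j>L}(\phi_K^2-\phi_j^2)p_j .
\end{align*}
Hence $\mu\le\I^{**}\le\I$, with equalities at $\sum_{j\le K}\phi_ju_jv_j^*$. We also see that every minimizer of $\I$ has the form $FP$, where $P$ fixes $v_j$ for $j<J$ and annihilates $v_j$ for $j>L$.

Let $A$ minimize $\I^{**}$. By \eqref{average} it is a convex combination of minimizers of $\I$, so $A=FQ$ with $Q$ a convex combination of such projections. Thus $Q$ is Hermitian, has eigenvalues in $[0,1]$ and trace $K$, fixes $v_j$ for $j<J$ and annihilates $v_j$ for $j>L$. In particular it leaves the span of $v_J,\dots,v_L$ invariant. Multiplying $(v_J,\dots,v_L)$ and $(u_J,\dots,u_L)$ on the right by the same unitary matrix gives another singular value decomposition of $F$. In this way we can arrange that $Qv_j=t_jv_j$ with $t$ as in \eqref{weights}, and then $A=\sum_jt_j\phi_ju_jv_j^*$.

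Conversely, let $A$ have this form and let $\ell\le\I$ be affine. Apply Lemma~\ref{bathtub} with $T=\{J,\dots,L\}$, $\omega=\phi_K$, $k=K-J+1$, $\alpha_j=t_j\phi_K$ and $c_j=\ell(u_jv_j^*)-\ell(0)$. The matrix $X=\sum_{j<J}\phi_ju_jv_j^*+\phi_K\sum_{j\in S}u_jv_j^*$ then satisfies $\ell(A)\le\ell(X)\le\I(X)=\mu$. Hence $\I^{**}(A)=\mu$.
\end{proof}

If $\phi_K=0$, the only minimizer is $F$. If $\phi_K>0$, then \eqref{weights} shows that the smallest rank of a minimizer is $K$, that the largest is $L$, and that the minimizer is unique precisely when $L=K$. This slightly corrects the closing assertions of \cite[Theorem 2]{ACO}, where the smallest rank is given as $J$ and uniqueness is said to require $J=L$. For example, if $F=\operatorname{diag}(2,2,1)$ and $K=2$, then $J=1$ and $L=2$, but $\operatorname{diag}(2,2,0)$ is the only minimizer.

\section{Conclusions}
The convex envelope for fixed rank approximation can be evaluated at any matrix by choosing the data to suit that matrix. A dimension count and a termwise comparison of two sums then give its value, and the same test matrices lead to all global minimizers.

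\end{document}
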